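# When Muon Interpolates Without Learning: A Superpolynomial Sample Gap in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon often reduces training loss faster than gradient descent (GD), but its effect on generalization has been understood mainly in linear and bilinear models. We determine this effect for wide ReLU networks with at least two hidden layers, trained on the square loss with full batches, momentum and small steps, on inputs uniform on the sphere in $\mathbb R^d$. For every sub-Gaussian label distribution and every sample size $d\le n\le\exp(d^{1/60})$, Muon converges to an exact interpolant whose test risk is asymptotically no better than that of a constant. From the same initialization, GD learns linear functions with $\tilde O(d)$ samples. We also show that the cost grows linearly with the width $k$: when stopped at a fixed training error, Muon needs between $\tilde\Omega(k)$ and $\tilde O(kd)$ samples to learn a linear function. The reason is that Muon fits the sample while moving only a polylogarithmic distance in spectral norm, and every network within that distance is nearly constant on the sphere. The main technical step is a maximum principle for Muon's residuals, obtained from exchangeability and isoperimetry.

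## 1 Introduction

Muon [15] replaces the momentum of each weight matrix by its polar factor and is now used to train large models [17]. Optimizers are usually compared by how quickly they reduce the loss. When a network can fit its data in many ways, however, the optimizer also decides which fit is returned, and hence how much data is needed. For GD on wide networks this is well understood: training follows a kernel method [14] and learns simple targets from polynomially many samples [2, 6, 12]. Whether Muon retains such guarantees has remained open.

Recent studies point in both directions. Learning all spectral components at the same rate can help on imbalanced data [23]. It also removes the simplicity bias of GD, and experiments link this to memorization [10]. Braun, Hashimoto and Imaizumi [3] prove that either optimizer can generalize better in a matrix-linear model with planted sample-specific features, and they leave nonlinear models to future work. These results do not say what happens in an ordinary network on ordinary data, or how large the difference in sample complexity can be.

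We show that the difference is superpolynomial, already for noiseless linear targets. In a sufficiently wide ReLU network, Muon drives the training error to zero on as many as $\exp(d^{1/60})$ samples without improving on a constant predictor (Theorem 4.3). This holds for every label distribution with sub-Gaussian tails. If the polar factor has a small stabilizer, it holds at every iterate of a run with constant learning rate, so no stopping rule helps. At a fixed training tolerance, the failure occurs as soon as the width exceeds the sample size by a logarithmic factor, and the resulting dependence on width is tight up to logarithms (Theorems 5.1 and 5.2).

The mechanism is as follows. In high dimension, the nonlinearity gives each training point its own direction on both sides of a hidden-to-hidden matrix. Muon advances along all $n$ of these directions at once, so it fits the sample after a polylogarithmic displacement in spectral norm. A function that varies appreciably over the input distribution requires a displacement polynomial in $d$. GD covers that distance because the shared part of its gradient grows with $n$. Orthogonalization discards this growth.

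## 2 Related Work

**Generalization of Muon.** Muon maximizes a spectral margin in linear classification [11] and, assuming directional convergence, reaches KKT points of the margin problem in smooth homogeneous networks [13]. Finite Newton–Schulz iterations can change this bias [27]. These results give no risk bounds. The closest work is [3], which analyzes classification error when memorization features are part of the input. Here the network creates such features itself. Roy and Chakraborty [19] bound the training loss of Muon for two-layer ReLU networks. Earlier work shows that coordinate-wise adaptivity [26] and whitening [25] can harm generalization. To our knowledge, no superpolynomial sample separation between Muon and GD was previously known.

**Trajectories of Muon.** Equal-rate growth of singular values is established in [23, 16]. Shen et al. [21] reduce Muon to sign dynamics on an invariant manifold of a matrix sensing model, show that its transverse error enters and stays in an $O(\eta)$ tube, and propose finishing with a GD-like optimizer. We use a tube argument of this type in Appendix A.2. Applied directly, it bounds the displacement only by a power of $n$, which is too large for our purpose.

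**Geometry of wide networks.** Our preparatory lemmas adapt the activation-pattern perturbation method of [1] and the Gram matrix estimates of [18]. The sample-specific directions are the source of the self-induced regularization of kernel methods [12]. Bubeck and Sellke [5] use the near-constancy of Lipschitz functions to bound the size of smooth interpolants. We apply it to the output of an optimizer.

## 3 Preliminaries

**Notation.** For a tuple of matrices, $\|\cdot\|$ is the largest operator norm, $\|\cdot\|_F$ is the Euclidean norm, and $\|\cdot\|_*$ is the sum of the nuclear norms. Thus $\|\cdot\|\le\|\cdot\|_F\le\|\cdot\|_*$ and $\langle G,\Delta\rangle\le\|G\|_*\|\Delta\|$. Constants $c,C>0$ depend only on the depth $L$ and the momentum $\beta$, and may change between occurrences. The dimension $d$ always exceeds such a constant. We write $\Lambda=\log n$.

**Muon optimizer.** For a stabilizer $\zeta\ge0$, let $\mathtt{msign}_\zeta$ keep the singular vectors of each matrix and send each nonzero singular value $s$ to $s/\sqrt{s^2+\zeta^2}$. The choice $\zeta=0$ is the exact polar factor, and $\zeta>0$ is the smoothing used in [16]. Given gradients $G_t$ and $\beta\in[0,1)$, Muon starts from $\Delta_0=0$, $M_{-1}=0$ and iterates
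$$M_t=\beta M_{t-1}+G_t,\qquad Q_t=\mathtt{msign}_\zeta(M_t),\qquad \Delta_{t+1}=\Delta_t-\eta_tQ_t .$$
Schedules are positive, fixed in advance, and satisfy $\eta_{t+1}\ge q\eta_t$ with $q=(1+\beta)/2$. The elapsed length $\tau_t=\sum_{s<t}\eta_s$ bounds $\|\Delta_t\|$. GD is the iteration $\Delta_{t+1}=\Delta_t-\eta G_t$.

## 4 Wide ReLU Regression Model

### 4.1 Problem Setting

**Data.** We observe $n$ independent copies of $(x,y)$, where $x$ is uniform on the unit sphere $\mathbb S\subset\mathbb R^d$ and $\mathbb E\,e^{y^2/4}\le2$. The dependence of $y$ on $x$ is arbitrary. The test risk is $R(f)=\mathbb E(f(x)-y)^2$, so the best constant has risk $\operatorname{Var}(y)$.

The *linear task* is $y=\sqrt d\,\langle x^\star,x\rangle$ for a unit vector $x^\star$. It has $\operatorname{Var}(y)=1$ and satisfies the tail condition, because its even moments are at most those of a standard Gaussian.

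**Network.** Fix $L\ge2$ and a width $k$. With $\sigma(z)=\max(z,0)$, let
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l)\in\mathbb R^k\quad(1\le l\le L),\qquad F_\theta(x)=a^\top h_L .$$
At the initialization $\theta_0$, all entries are independent. Those of $W_l$ are $\mathcal N(0,2/k)$ and those of $a$ are uniform on $\{\pm k^{-1/2}\}$. Put $W_{L+1}=a^\top$. We train any set of layers containing $W_L$, for example all layers or only the hidden-to-hidden ones.

Following [7], we subtract the initial output and introduce an output scale $\alpha>0$:
$$f_\Delta=\alpha\,(F_{\theta_0+\Delta/\alpha}-F_{\theta_0}).$$
The scale $\alpha=\sqrt k$ is the usual neural tangent scaling. We write $f_t=f_{\Delta_t}$, $r_{t,i}=f_t(x_i)-y_i$ and $\hat R_t=\|r_t\|_2^2/n$. The objective is $\frac12\|r_t\|_2^2$.

**Gradients.** Backpropagation sets $b_{L+1}=1$, $g_l=W_{l+1}^\top b_{l+1}$ and $b_l=\mathbf 1[z_l>0]\odot g_l$. The gradient of $f_\Delta(x)$ is the tuple $J_\Delta(x)=(b_lh_{l-1}^\top)_l$ over the trained layers, and $G_t=\sum_ir_{t,i}J_{\Delta_t}(x_i)$. Define
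$$\Phi\Delta=(\langle J_0(x_i),\Delta\rangle)_{i\le n},\qquad \Phi^*w=\sum_iw_iJ_0(x_i),\qquad N(w)=\|\Phi^*w\|_* .$$

### 4.2 Dynamics Analysis

**A diagonal special case.** The effect is visible in a regression version of the orthogonal benchmark of [3]. Take $y_i\in\{\pm1\}$ and replace the network by the linear model $\langle J_i,\Delta\rangle$ with $J_i=d^{-1/2}y_ie_0e_0^\top+e_ie_i^\top$. Coordinate $0$ carries a weak shared signal, and coordinate $i$ only memorizes sample $i$.

**Proposition 4.1 (Share of the fit due to the signal).** *From zero, gradient flow and momentum-free Muon flow stay on the manifold $\Delta=\mathtt{Diag}(s,my_1,\dots,my_n)$. At interpolation, $s/\sqrt d$ equals $n/(n+d)$ for gradient flow and $1/(1+\sqrt d)$ for Muon.*

*Proof.* With $\varrho=1-s/\sqrt d-m$, the negative gradient is $\varrho\,\mathtt{Diag}(n/\sqrt d,y_1,\dots,y_n)$. Gradient flow keeps $s=nm/\sqrt d$, while Muon has $\dot s=\dot m=1$ as long as $\varrho>0$. Setting $\varrho=0$ gives both values. ∎

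In this example, additional samples help GD and have no effect on Muon.

**General case.** The network has no such invariant manifold. The following bound takes the place of the weak signal coordinate.

**Proposition 4.2 (Short displacements give nearly constant functions).** *Let $k\ge d^2$. With probability at least $1-e^{-\sqrt k}$, every $\Delta$ with $\|\Delta\|\le\tau\le\alpha$ satisfies*
$$\operatorname{Var}f_\Delta(x)\le C\tau^2d^{-1/5},\qquad R(f_\Delta)\ge\operatorname{Var}(y)-C\tau d^{-1/10}.$$

Our main theorem shows that Muon finishes fitting while $\tau$ is still far below $d^{1/10}$.

**Theorem 4.3 (Sample separation).** *Let $d\le n\le\exp(d^{1/60})$, $k\ge n^{40}$ and $\alpha=\sqrt k$. There is $T=C\log^3n$ such that each statement below holds with probability at least $1-C/n$.*

***(i) Exact Muon fits to any precision before it learns.*** *Let $\zeta=0$, $\eta_t\le n^{-3}$ and $\eta_{t+1}\ge(1-n^{-3})\eta_t$. Then $\|r_t\|_2\le n^2\eta_t$ whenever $T\le\tau_t\le d$. Whenever $\tau_t\le2T$,*
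$$R(f_t)\ge\operatorname{Var}(y)-Cd^{-1/20}.\tag{1}$$
*In particular, with $\eta_t=n^{-3}(1-n^{-3}/(2T))^t$, Muon converges to an exact interpolant satisfying (1).*

***(ii) Stabilized Muon never learns.*** *Let $0<\zeta\le k^{-2}$, and use any constant step $\eta\le\zeta n^{-3}$. Then Muon converges to an exact interpolant, and (1) holds for every $t\ge0$ and for the limit.*

***(iii) GD learns.*** *On the linear task, GD with any step $0<\eta\le c/n$ converges to an exact interpolant with risk at most $Cd\log k/n$.*

The proofs are in Appendix A. Part (iii) is of a known type [2, 6], and we prove it so that both optimizers are compared on the same network. For the single width $k=\lceil\exp(40d^{1/60})\rceil$, GD attains any fixed accuracy on the linear task with $O(d^{61/60})$ samples, whereas Muon fails at every $n$ between $d$ and $\exp(d^{1/60})$.

The difficulty lies in bounding $T$. Muon decreases $\|r\|_2^2$ at a rate of about $N(r)$, and we show $N(r)\gtrsim\Lambda^{-3/2}\|r\|_1$. This gives exponential decay only if no residual grows large. Muon can push individual residuals in the wrong direction, so that requires a proof. We show that the residual vector changes little when two inputs are slightly moved and their labels are replaced. Since $r_i-r_j$ changes sign when samples $i$ and $j$ are exchanged, isoperimetry then keeps all residuals within $O(\sqrt\Lambda)$ of one another (Lemma A.4).

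## 5 The Sample Gap in Generalized Settings

The large width and small steps in Theorem 4.3 serve to reach arbitrary precision. A small training error is reached under much weaker conditions. Throughout this section $\zeta=0$, and the proofs are in Appendix B.

**Theorem 5.1 (Nearly linear width).** *Let $d\le n\le\exp(d^{1/60})$ and $k\ge\max\{d^2,n\Lambda^4\}$. With probability at least $1-C/n$, every $t\ge1$ with $\tau_t\le\alpha\Lambda^{-7}$ satisfies*
$$\hat R_t\le C\Big(\frac{\Lambda^3}{\tau_t}+\sum_{s<t}\eta_s^2\Big),\qquad R(f_t)\ge\operatorname{Var}(y)-C\tau_td^{-1/10}.$$

For example, take $\eta_t=\Lambda^{-5}$ and stop when $\tau_t$ first reaches $\Lambda^4$. The training error tends to zero, while the test risk is at least $\operatorname{Var}(y)-o(1)$. This holds for every $\alpha\ge2\Lambda^{11}$, so the output scale need not grow with the width.

With enough samples, Muon runs out of directions to memorize with. The next result locates this transition up to a factor $\tilde O(d)$.

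**Theorem 5.2 (Sample complexity is linear in the width).** *Fix $\xi\in(0,1)$ and let $d$ be large in terms of $\xi$. Let $d^{10}\le k\le\exp(d^{1/60})$ and $\alpha=\sqrt k$. On the linear task, run Muon with a constant step $\eta\le1/d$ and stop when $\hat R_t\le\xi$ for the first time. Each statement below holds with probability at least $1-C/d$.*

*(i) If $d\le n\le k/\log^4k$, Muon stops with risk at least $1-Cd^{-1/20}/\xi$.*

*(ii) If $n\ge\xi^{-3}kd\log k$, Muon stops with risk at most $C\xi$.*

Finally, consider a two-stage scheme in the style of [21], with Muon first and GD afterwards.

**Corollary 5.3 (A late switch does not help).** *Take $n,k,\alpha$ as in Theorem 4.3. With probability at least $1-C/n$, GD with step $0<\eta\le c/n$, started from any Muon iterate with $\tau_t\le d$ and $\hat R_t\le1$, converges to an interpolant with risk at least*
$$\operatorname{Var}(y)-C\tau_td^{-1/10}-C\sqrt{(\hat R_t+n^{-4})\,\Lambda^3\log k}.$$

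## 6 Conclusion

In wide ReLU networks, the property that lets Muon fit many samples at once also prevents those samples from reinforcing their common signal. Its sample complexity therefore grows with the width and can exceed that of GD by a superpolynomial factor.

The results concern full-batch training with small steps, accurate orthogonalization, and Muon on every trained layer. They do not cover mini-batches, weight decay, a fixed number of Newton–Schulz steps, or exact Muon continued far beyond interpolation. They bound the square risk of the trained predictor and do not rule out recovering a signal by rescaling or thresholding it. They are asymptotic in $d$, and we have not optimized the exponents.

## References

[1] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[2] S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.

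[3] G. Braun, I. Hashimoto, M. Imaizumi. Overfitting of spectral gradient descent: How matrix geometry shapes generalization and implicit bias. arXiv:2609.32270.

[4] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[5] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[6] Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.

[7] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[8] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[9] R. DeVore, V. Temlyakov. Some remarks on greedy algorithms. Adv. Comput. Math., 1996.

[10] S. Dragutinović, Y. Zhang, R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742.

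[11] C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. NeurIPS, 2025.

[12] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[13] E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.

[14] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[15] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[16] C. Kang, J. Yun, B. Shin, Y. Cho, C. Yun. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385.

[17] J. Liu et al. Muon is scalable for LLM training. arXiv:2502.16982.

[18] Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.

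[19] A. Roy, S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306.

[20] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.

[21] T. Shen, R. Shi, J. Yang, J. Ma, J. Teng, Z. Ma. Towards understanding the power and limits of the Muon optimizer: A river-valley perspective. arXiv:2606.21514.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[23] B. Vasudeva, P. Deora, Y. Zhao, V. Sharan, C. Thrampoulidis. How Muon's spectral design benefits generalization: A study on imbalanced data. arXiv:2510.22980.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] N. Wadia, D. Duckworth, S. Schoenholz, E. Dyer, J. Sohl-Dickstein. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. arXiv:2008.07545.

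[26] A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS, 2017.

[27] Y. Wu, M. Mansouri, Z. Zhu. From spectral to Frobenius: When Muon loses its spectral implicit bias. arXiv:2610.20112.

## A Additional Details for Section 4

Besides standard Gaussian and scalar tail bounds, we use two results.

- **Lévy's inequality** [24, Theorem 5.1.4]. If $\varphi$ is 1-Lipschitz on $\mathbb S$, then $\mathbb P(|\varphi-\mathbb E\varphi|\ge s)\le2e^{-cds^2}$.
- **Matrix Chernoff** [22, Theorem 1.1]. Let $X_j$ be independent $p\times p$ matrices with $0\preceq X_j\preceq\rho I$ and $\sum_j\mathbb EX_j\succeq\mu I$. Then $\sum_jX_j\succeq\frac\mu2I$ with probability at least $1-pe^{-\mu/(8\rho)}$.

Put $Y=4\sqrt\Lambda$. By Markov's inequality, $\max_i|y_i|\le Y$ with probability at least $1-2n^{-3}$.

### A.1 Properties of the Network

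**Lemma A.1 (Uniform regularity).** *Let $k\ge d^2$. There is an event $\mathcal E$, depending only on $\theta_0$ and of probability at least $1-e^{-\sqrt k}$, on which all initial matrices have norm at most $4$ and the following holds. For all $x,x'\in\mathbb S$ and $\|\Delta\|\le\alpha$, the function $f_\Delta$ is $C\alpha$-Lipschitz, $\|J_\Delta(x)\|_*\le C$, and*
$$\|J_\Delta(x)-J_0(x')\|_*\le C\big(\|x-x'\|_2+\|\Delta\|/\alpha+k^{-1/2}\big)^{1/4}.\tag{2}$$

*Proof.* The initial norms are at most $4$ except with probability $Ce^{-ck}$. The perturbed norms are then at most $5$, which gives the Lipschitz bound and $\|J_\Delta(x)\|_*\le C$. It remains to prove (2).

**Step 1: one input.** Call $v\in\mathbb R^k$ *flat* if $\|v_S\|_2\le C(|S|/k)^{3/8}$ for every index set with $|S|\ge k^{2/3}$. For $v\sim\mathcal N(0,I/k)$ and $|S|=pk$, Gaussian concentration gives
$$\mathbb P\Big(\|v_S\|_2>3\sqrt{p\log(e/p)}\Big)\le e^{-2pk\log(e/p)}.$$
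There are at most $e^{pk\log(e/p)}$ such sets. Hence $v$ is flat except with probability $2e^{-k^{2/3}}$.

Fix an input $x_0$. Except with probability $Ce^{-ck^{2/3}}$, the following hold at initialization for all $1\le l\le L$.

(a) $2/3\le\|h_l\|_2\le3/2$.

(b) For every $p\ge k^{-1/3}$, at most $4pk$ coordinates of $z_l$ have magnitude at most $p/\sqrt k$.

(c) $g_l$ is flat.

To see this, condition on the earlier layers and write $z_l=\sqrt2\|h_{l-1}\|_2\,\psi_l$ with $\psi_l\sim\mathcal N(0,I/k)$. Bernstein's inequality for $2\|\sigma(\psi_l)\|_2^2$, which has mean one, gives (a). Each coordinate is then counted in (b) with probability at most $p$, so Chernoff bounds over dyadic $p$ give (b).

For (c), $g_L=a$ is flat. For $l<L$, let $e=h_l/\|h_l\|_2$ and write
$$W_{l+1}=(W_{l+1}e)e^\top+W'(I-ee^\top),$$
where $W'$ has the law of $W_{l+1}$ and is independent of $W_{l+1}e$ and the other layers. Then $W'$ is independent of $b_{l+1}$, so $W'^\top b_{l+1}$ is a bounded multiple of an $\mathcal N(0,I/k)$ vector and is flat. The vector $e$ is flat because $|e_j|\le C|\psi_{l,j}|$. Finally, $g_l=W'^\top b_{l+1}+\chi e$ with $|\chi|\le\|g_l\|_2+\|W'^\top b_{l+1}\|_2\le C$.

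**Step 2: perturbation.** Let tildes denote the quantities at $(x,\Delta)$, and put $\delta=\|x-x_0\|_2+\|\Delta\|/\alpha+k^{-1/2}\le4$. The norm bounds give $\|\tilde h_l-h_l\|_2\le\|\tilde z_l-z_l\|_2\le C\delta$.

Set $p=\delta^{2/3}\ge k^{-1/3}$. A neuron whose activity changes has either $|z_{l,j}|\le p/\sqrt k$ or $|\tilde z_{l,j}-z_{l,j}|>p/\sqrt k$. There are at most $4pk+C\delta^2k/p^2\le Cpk$ of them. By (c), the restriction of $g_l$ to these neurons has norm at most $Cp^{3/8}=C\delta^{1/4}$. Therefore
$$\|\tilde b_l-b_l\|_2\le\|\tilde g_l-g_l\|_2+C\delta^{1/4}\le5\|\tilde b_{l+1}-b_{l+1}\|_2+C\delta^{1/4}.$$
Induction from $b_{L+1}=1$, together with $\|bh^\top\|_*=\|b\|_2\|h\|_2$, gives $\|J_\Delta(x)-J_0(x_0)\|_*\le C\delta^{1/4}$.

**Step 3: a net.** Apply Step 1 to a $k^{-1/2}$-net of $\mathbb S$ with at most $(3\sqrt k)^d$ points. Since $d\le\sqrt k$, the total failure probability is at most $e^{-\sqrt k}$. Comparing both $(x,\Delta)$ and $(x',0)$ with the net point nearest to $x'$ proves (2). ∎

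Along a segment in parameter space each pre-activation is Lipschitz, and $\frac{d}{ds}\sigma(z)=\mathbf 1[z>0]\dot z$ almost everywhere. Hence
$$f_{\Delta'}(x)-f_\Delta(x)=\langle\bar J(x),\Delta'-\Delta\rangle,\tag{3}$$
where $\bar J(x)$ is the average gradient along the segment. On $\mathcal E$, within the ball of radius $\tau\le\alpha$, both $J_\Delta(x)$ and $\bar J(x)$ lie within
$$\epsilon:=C(\tau/\alpha+k^{-1/2})^{1/4}\tag{4}$$
of $J_0(x)$ in the norm $\|\cdot\|_*$. In the setting of Theorem 4.3 we take the radius $n^2$, which gives $\epsilon\le n^{-4}$.

*Proof of Proposition 4.2.* Work on $\mathcal E$ and let $s=\|x-x'\|_2$. Lemma A.1 and (3) give
$$|f_\Delta(x)-f_\Delta(x')|\le C\min\big\{\alpha s,\ \tau(s+\tau/\alpha+k^{-1/2})^{1/4}\big\}\le C\tau(s^{1/5}+k^{-1/8}).$$
For the last inequality, use the first term if $\tau/\alpha\ge s^{4/5}$ and the second otherwise.

Let $m$ be a median of $f_\Delta$, and let $\varphi_\pm$ be the distances to $\{f_\Delta\ge m\}$ and $\{f_\Delta\le m\}$. Each has variance at most $C/d$ by Lévy's inequality and vanishes with probability at least $1/2$. Thus $\mathbb E\varphi_\pm^2\le C/d$. Since
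$$|f_\Delta-m|\le C\tau(\varphi_+^{1/5}+\varphi_-^{1/5}+k^{-1/8}),$$
Jensen's inequality gives the variance bound. The risk bound follows because $\mathbb Ey^2\le4$, so every $f$ satisfies
$$R(f)\ge\operatorname{Var}(y-f)\ge\operatorname{Var}(y)-4\sqrt{\operatorname{Var}f}.\tag{5}$$
∎

**Lemma A.2 (Each sample has its own singular direction).** *Let $d\le n\le\exp(d^{1/60})$ and $k\ge n\Lambda^4$. With probability at least $1-C/n$, for $\gamma=c\Lambda^{-3/2}$ and all $w\in\mathbb R^n$,*
$$N(w)\ge\gamma\|w\|_1,\qquad\|\Phi^*w\|_F\ge\gamma\|w\|_2,\qquad\|\Phi^*w\|\ge\gamma\|w\|_\infty .$$

*Proof.* Let $H_l$ and $B$ have columns $h_l(x_i)$ and $b_L(x_i)$ at initialization, and put $K_l=H_l^\top H_l$. The $L$-th block of $\Phi^*w$ is $B\,\mathtt{Diag}(w)H_{L-1}^\top$. Its $j$-th singular value is at least $\sigma_{\min}(B)\sigma_{\min}(H_{L-1})$ times that of $\mathtt{Diag}(w)$. It therefore suffices to show that $K_{L-1}$ and $B^\top B$ are both $\succeq c\Lambda^{-3/2}I$.

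For unit vectors $v,v'$ with inner product $s$ and a standard Gaussian vector $g$, the arc-cosine formulas [8] give
$$2\,\mathbb E\,\sigma(g^\top v)\sigma(g^\top v')=\frac1\pi+\frac s2+\sum_{p\ge1}c_ps^{2p},\qquad \mathbb P(g^\top v>0,\ g^\top v'>0)=\frac14+\frac{\arcsin s}{2\pi},$$
where $c_p=\binom{2p-2}{p-1}\big/\big(\pi4^{p-1}2p(2p-1)\big)\ge cp^{-5/2}$. Both power series have nonnegative coefficients, and entrywise powers of a Gram matrix are positive semidefinite.

By Lévy's inequality, $|\langle x_i,x_j\rangle|\le1/2$ for all $i\ne j$, except with probability $2n^2e^{-cd}$. Gershgorin's theorem then gives $K_0^{\circ2p}\succeq I/2$ whenever $4^p\ge2n$. Summing over these $p$ yields $\mathbb E[K_1\mid H_0]\succeq c\Lambda^{-3/2}I$.

As in (a), all columns of all $H_l$ have norms in $[2/3,3/2]$, except with probability $Cne^{-ck}$. When this holds for the preceding layer, the linear terms of the two series give
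$$\mathbb E[K_l\mid H_{l-1}]\succeq\tfrac12K_{l-1},\qquad\mathbb E[B^\top B\mid H_{L-1}]\succeq c\,\lambda_{\min}(K_{L-1})I .$$

Given the preceding layers, each of these Gram matrices has the form $\frac1k\sum_j\phi_j\phi_j^\top$, with independent $\phi_j\in\mathbb R^n$ whose coordinates are $C$-sub-Gaussian. Discard the terms with $\|\phi_j\|_\infty>C\sqrt\Lambda$, an event of probability at most $n^{-6}$. This decreases the matrix and, by Cauchy–Schwarz, changes its mean by at most $Cn^{-2}$.

Matrix Chernoff with $\rho=Cn\Lambda/k$ and $\mu=c\Lambda^{-3/2}$ now fails with probability at most $ne^{-c\Lambda^{3/2}}\le1/n$. Apply it successively to $K_1,\dots,K_{L-1}$ and $B^\top B$. ∎

### A.2 Residual Dynamics of Muon

Put $\hat\eta_t=\eta_t+k\zeta$ and $u_t=\|r_t\|_2$. The next lemma says that the residual performs approximate subgradient descent on $N$.

**Lemma A.3 (One step).** *On $\mathcal E$, take any dataset with inputs in $\mathbb S$. Suppose $\Delta_0,\dots,\Delta_{t+1}$ lie in the ball of radius $\tau\le\alpha$, and let $\epsilon$ be as in (4). Then $r_{t+1}=r_t-\eta_tv_t$, where $\|v_t\|_\infty\le C\|Q_t\|\le C$ and, for all $w$,*
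$$\langle w,v_t\rangle\le N(w)+\epsilon\|w\|_1,\qquad\langle r_t,v_t\rangle\ge N(r_t)-3\epsilon\|r_t\|_1-Cn\hat\eta_t.\tag{6}$$
*Consequently,*
$$u_{t+1}^2\le u_t^2-2\eta_tN(r_t)+6\epsilon\eta_t\|r_t\|_1+Cn\eta_t\hat\eta_t.\tag{7}$$

*Proof.* By (3), $v_{t,i}=\langle\bar J(x_i),Q_t\rangle$. This gives the bound on $\|v_t\|_\infty$ and
$$|\langle w,v_t\rangle-\langle\Phi^*w,Q_t\rangle|\le\epsilon\|w\|_1\|Q_t\|,\tag{8}$$
which implies the first inequality in (6).

The matrix tuple $\bar M_t=M_t/\sum_{j=0}^t\beta^j$ is a convex combination of the $G_{t-j}$ with weights at most $\beta^j$. Hence
$$E_t:=\|\bar M_t-\Phi^*r_t\|_*\le\epsilon\|r_t\|_1+C\sum_{j=0}^t\beta^j\|r_{t-j}-r_t\|_1.\tag{9}$$
The schedule condition gives $\|r_{t-j}-r_t\|_1\le Cn\,jq^{-j}\eta_t$. Since $\beta<q$, we obtain $E_t\le\epsilon\|r_t\|_1+Cn\eta_t$.

Because $s^2/\sqrt{s^2+\zeta^2}\ge s-\zeta$, we have $\langle\bar M_t,Q_t\rangle\ge\|\bar M_t\|_*-Ck\zeta$. Thus $\langle\Phi^*r_t,Q_t\rangle\ge N(r_t)-2E_t-Ck\zeta$, and (8) completes (6). Expanding $\|r_t-\eta_tv_t\|_2^2$ gives (7). ∎

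**Lemma A.4 (Maximum principle).** *In the setting of Theorem 4.3(i) or (ii), let $\bar\tau=d^{1/18}$. With probability at least $1-C/n$, we have $\|r_t\|_\infty\le5Y$ for every $t$ with $\tau_t\le\bar\tau$.*

*Proof.* Fix $\theta_0\in\mathcal E$. In both settings $\hat\eta_t\le n^{-3}$ and $\epsilon\le n^{-4}$. We consider only datasets with labels in $[-Y,Y]$ and times with $\tau_t\le\bar\tau$. For these, $\|r_t\|_\infty\le Y+C\bar\tau\le C\bar\tau$.

**Step 1: changing two samples.** This is an approximate form of the contraction property of subgradient flows [4]. Let $\rho=d^{-0.48}$. Suppose a second dataset differs from the first only at indices $i$ and $j$, where the inputs move by at most $\rho$ and the labels change arbitrarily within $[-Y,Y]$. Mark its quantities with primes. By (2),
$$|N(w)-N'(w)|\le Cd^{-0.12}(|w_i|+|w_j|).$$
Applying (6) to both runs gives
$$\begin{aligned}\langle r_t-r'_t,v_t-v'_t\rangle&\ge[N(r_t)-N'(r_t)]+[N'(r'_t)-N(r'_t)]-4\epsilon(\|r_t\|_1+\|r'_t\|_1)-Cn\hat\eta_t\\&\ge-C(d^{-0.12}\bar\tau+n^{-2}).\end{aligned}$$
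Also $\eta_t\|v_t-v'_t\|_2^2\le Cn^{-2}$. Expand the squared distance at each step and sum. Since $\bar\tau^2=d^{1/9}$ and $1/9<0.12$,
$$\|r_t-r'_t\|_2^2\le8Y^2+C\bar\tau(d^{-0.12}\bar\tau+n^{-2})\le9Y^2 .$$
In particular, $r_{t,i}-r_{t,j}$ and $r'_{t,i}-r'_{t,j}$ differ by less than $6Y$.

**Step 2: exchanging two samples.** Fix $t$ and $i\ne j$, and condition on the other samples. Let $A\subset\mathbb S\times\mathbb S$ be the set of pairs $(x_i,x_j)$ for which some labels $y_i,y_j\in[-Y,Y]$ give $r_{t,i}-r_{t,j}\ge3Y$. We may assume $A$ is nonempty. Let $A'$ be its image under exchange of the two coordinates.

Exchanging two samples leaves every $\Delta_s$ unchanged and exchanges their residuals. Thus each point of $A'$ admits labels with $r_{t,i}-r_{t,j}\le-3Y$. By Step 1, the Euclidean distance between $A$ and $A'$ is at least $\rho$.

The function $\varphi=\operatorname{dist}(\cdot,A')-\operatorname{dist}(\cdot,A)$ is 2-Lipschitz and is at least $\rho$ on $A$. It changes sign under the exchange, so $\mathbb E\varphi=0$. Applying Lévy's inequality to one coordinate at a time gives
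$$\mathbb P(\varphi\ge\rho)\le4e^{-cd\rho^2}=4e^{-cd^{0.04}}.$$

**Step 3: all pairs and times.** For each integer $m\in[0,\bar\tau]$, select the first time with $m\le\tau_t\le\bar\tau$, if there is one. A union bound over these times and all ordered pairs has failure probability at most $4n^2(\bar\tau+1)e^{-cd^{0.04}}\le1/n$. Each residual moves by at most $C$ after the most recent selected time. Hence $\max_ir_{t,i}-\min_ir_{t,i}\le3Y+C$ throughout.

Dropping the negative term in (7) and summing gives $\hat R_t\le Y^2+C\bar\tau(\epsilon\bar\tau+n^{-3})\le2Y^2$. Some residual therefore has magnitude at most $\sqrt2Y$. It follows that $\|r_t\|_\infty\le(3+\sqrt2)Y+C\le5Y$. ∎

*Proof of Theorem 4.3(i).* Work on the events above and set $T=20Y\Lambda/\gamma=C\Lambda^3$. Since $\Lambda^3\le d^{1/20}$, we have $T+1\le\bar\tau$. We prove, for the settings of both (i) and (ii), that
$$u_t\le n^2\hat\eta_t\qquad\text{whenever }T\le\tau_t\le d.\tag{10}$$

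**Step 1: entering the tube.** Suppose $u_t\ge\frac12n^2\hat\eta_t$. The last two terms of (7) then total at most $\gamma\eta_t\|r_t\|_1$, so Lemma A.2 gives $u_{t+1}^2\le u_t^2-\gamma\eta_t\|r_t\|_1$. Hence
$$u_{t+1}\le u_t-\frac{\gamma\eta_t}2\cdot\frac{\|r_t\|_1}{u_t}\le u_t-\frac{\gamma\eta_t}2.\tag{11}$$
If also $\tau_t\le\bar\tau$, Lemma A.4 gives $\|r_t\|_1/u_t\ge\max\{1,u_t/(5Y)\}\ge(u_t+5Y)/(10Y)$. Therefore
$$u_{t+1}+5Y\le\Big(1-\frac{\gamma\eta_t}{20Y}\Big)(u_t+5Y).$$
Let $t_0$ be the first time with $\tau_{t_0}\ge T$. If this contraction held at every $t<t_0$, we would have $5Y\le e^{-\Lambda}(Y\sqrt n+5Y)$, which is false. Thus $u_t<\frac12n^2\hat\eta_t$ for some $t<t_0$.

**Step 2: staying in the tube.** The schedule satisfies $n^2\hat\eta_{t+1}\ge n^2\hat\eta_t-\eta_t/n$. Suppose $u_t\le n^2\hat\eta_t$. If $u_t\ge\frac12n^2\hat\eta_t$, then (11) and $\gamma/2\ge1/n$ give $u_{t+1}\le n^2\hat\eta_{t+1}$. Otherwise $u_{t+1}\le\frac12n^2\hat\eta_t+C\sqrt n\,\eta_t\le n^2\hat\eta_{t+1}$. This proves (10).

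Proposition 4.2 with $\tau=2T$ gives (1). The geometric schedule has total length $2T$ and $\eta_t\to0$, so $\Delta_t$ converges and $r_t\to0$. ∎

*Proof of Theorem 4.3(ii).* We bound the movement after $t_0$. The estimates below hold as long as the iterates stay in the ball of radius $d$.

**Step 1: the residual varies slowly.** Suppose $u_{s+1}\ge qu_s$ for all $s<t$. Then
$$\|Q_t\|\le\|M_t\|/\zeta\le C\sqrt n\,\zeta^{-1}\sum_{j=0}^t\beta^ju_{t-j}\le C\sqrt n\,u_t/\zeta .$$
Since $\eta\le\zeta n^{-3}$,
$$\eta\|Q_t\|\le Cn^{-5/2}u_t,\qquad\|r_{t+1}-r_t\|_2\le Cn^{-2}u_t.\tag{12}$$
Thus $u_{t+1}\ge qu_t$, and (12) holds at all times by induction. Substituting it into (9) gives $E_t\le Cn^{-3/2}u_t$. By Lemma A.2,
$$\|\bar M_t\|\ge(\gamma n^{-1/2}-Cn^{-3/2})\,u_t.\tag{13}$$

**Step 2: every movement reduces the residual.** The largest singular value alone shows that $\langle\bar M_t,Q_t\rangle\ge\|\bar M_t\|\|Q_t\|$. Together with (8) and (13), this yields
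$$\langle r_t,v_t\rangle\ge\big(\|\bar M_t\|-E_t-\epsilon\|r_t\|_1\big)\|Q_t\|\ge2u_t\|Q_t\|/n .$$
By (12), $\eta\|v_t\|_2^2\le Cn^{-3/2}u_t\|Q_t\|$. Hence $u_{t+1}^2\le u_t^2-2\eta u_t\|Q_t\|/n$, and
$$u_{t+1}\le u_t-\eta\|Q_t\|/n .$$
This also holds if $u_t=0$, because (12) then gives $Q_t=0$.

By (10), $u_{t_0}\le1/n$, so $\sum_{t\ge t_0}\eta\|Q_t\|\le1$. The iterates therefore never leave the ball of radius $T+2$, which justifies the estimates for all $t$ and gives (1). They converge, and $Q_t\to0$. Since $\zeta>0$, this forces $M_t\to0$, and (13) gives $u_t\to0$. ∎

### A.3 Gradient Descent Dynamics

The first lemma is a standard covariance comparison, as in [20].

**Lemma A.5.** *Let $k\ge d^2$ and fix $\theta_0\in\mathcal E$. For any $n$, with probability at least $1-1/k$, all $V$ satisfy*
$$\mathbb E_x\langle J_0(x),V\rangle^2\le\frac2n\|\Phi V\|_2^2+\frac{C\log k}n\|V\|_F^2 .$$

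*Proof.* View $J_0(x)$ as a vector of norm at most $C$ in dimension at most $Ck^2$. Let $\Sigma$ and $\hat\Sigma$ be its population and empirical second moments, and let $\mu=C'\log k/n$ with $C'$ large. If $\mu>1$, the claim follows from $\Sigma\preceq CI$. Otherwise the matrices
$$(\Sigma+\mu I)^{-1/2}\big(J_0(x_i)J_0(x_i)^\top+\mu I\big)(\Sigma+\mu I)^{-1/2}$$
have mean $I$ and norm at most $C/\mu$. Matrix Chernoff gives $\Sigma+\mu I\preceq2(\hat\Sigma+\mu I)$, except with probability $Ck^2e^{-cn\mu}\le1/k$. ∎

**Lemma A.6 (Representing the linear task).** *Let $k\ge d^2$. There is $\Delta^\star$, depending only on $\theta_0$ and $x^\star$, with $\|\Delta^\star\|_F\le C\sqrt d$ on $\mathcal E$, such that*
$$\mathrm{err}(x):=\langle J_0(x),\Delta^\star\rangle-\sqrt d\,\langle x^\star,x\rangle$$
*satisfies $\mathbb E_{\theta_0}\mathrm{err}(x)^2\le Cd/k$ for every $x\in\mathbb S$.*

*Proof.* Put $p_0=x^\star$ and $p_l=W_lp_{l-1}$. Let $\Delta^\star$ have $L$-th block $2\sqrt d\,a\,p_{L-1}^\top$ and all other blocks zero. The norm bound is immediate. Define $m_l=\langle p_l,h_l\rangle$ for $l<L$ and $m_L=2\langle a,b_L\rangle m_{L-1}$. Then $\mathrm{err}(x)=\sqrt d\,(m_L-m_0)$.

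A row $w\sim\mathcal N(0,2I/k)$ satisfies $\mathbb E[(w^\top p)\sigma(w^\top h)]=\langle p,h\rangle/k$. Also, $\langle a,b_L\rangle$ is the fraction of active neurons in layer $L$, each active with probability $1/2$ unless $h_{L-1}=0$. Hence $(m_l)$ is a martingale whose conditional variances are at most $C\|p_{l-1}\|_2^2\|h_{l-1}\|_2^2/k$. These have expectation at most $C/k$, because the layers are independent and $\mathbb E\|W_l\|^4\le C$. ∎

**Lemma A.7 (GD is nearly linear).** *Take $n,k,\alpha$ as in Theorem 4.3 and work on the events of Lemmas A.1 and A.2. Start GD with $0<\eta\le c/n$ at a point $\Delta$ with $\|\Delta\|\le n$ and residual norm at most $n^{2/3}$. It converges to an interpolant $\Delta+U$, where $U$ is within Euclidean distance $n^{-2}$ of the range of $\Phi^*$, and*
$$|f_{\Delta+U}(x)-f_\Delta(x)-\langle J_0(x),U\rangle|\le n^{-2}\qquad\text{for all }x\in\mathbb S.$$

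*Proof.* Within the ball of radius $n^2$, we have $\|G_t\|_F\le C\sqrt n\,u_t$ and $\|G_t-\Phi^*r_t\|_F\le\epsilon\sqrt n\,u_t$. By (3),
$$\|r_{t+1}-(I-\eta\Phi\Phi^*)r_t\|_2\le Cn\epsilon\eta u_t .$$
Since $\gamma^2I\preceq\Phi\Phi^*\preceq CnI$, this gives $u_{t+1}\le(1-\eta\gamma^2/2)u_t$ and $\eta\sum_tu_t\le2n^{2/3}/\gamma^2$.

The path length is therefore at most $n^{3/2}$, so by induction the iterates stay in the ball and converge to an interpolant. Their total movement orthogonal to the range of $\Phi^*$ is at most $\epsilon\sqrt n\,\eta\sum_tu_t\le n^{-2}$. The last claim follows from (3) and $\epsilon\|U\|\le n^{-2}$. ∎

*Proof of Theorem 4.3(iii).* By Lemma A.6 and Markov's inequality, both $\mathbb E_x\mathrm{err}(x)^2$ and $\sum_i\mathrm{err}(x_i)^2$ are at most $n^{-4}$, except with probability $1/n$. Apply Lemma A.7 from $\Delta=0$, where the residual norm is at most $Y\sqrt n\le n^{2/3}$, and put $V=U-\Delta^\star$.

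Then $\|\Phi V\|_2\le2n^{-3/2}$. The component of $V$ in the range of $\Phi^*$ has Euclidean norm at most $\|\Phi V\|_2/\gamma$, and the orthogonal component has norm at most $\|\Delta^\star\|_F+n^{-2}$. Thus $\|V\|_F\le C\sqrt d$. Lemma A.5 now gives
$$R(f_U)\le3\,\mathbb E_x\langle J_0(x),V\rangle^2+6n^{-4}\le Cd\log k/n.$$
∎

## B Additional Details for Section 5

Both theorems use a recursion of the kind familiar from greedy approximation [9]. Let $s_t=s_0+\tau_t$ with $s_0>0$, and let $\chi_t\ge0$. If $\hat R_{j+1}\le(1-\eta_j/s_j)\hat R_j+\eta_j\chi_j$ for all $j<t$, then
$$\hat R_t\le\frac{s_0\hat R_0}{s_t}+\sum_{j<t}\eta_j\chi_j.\tag{14}$$
To see this, multiply the hypothesis by $s_{j+1}$, use $s_{j+1}(1-\eta_j/s_j)\le s_j$, and sum over $j$.

### B.1 Nearly Linear Width

*Proof of Theorem 5.1.* The risk bound is Proposition 4.2. For the training bound, work on the events of Lemmas A.1 and A.2, with all labels in $[-Y,Y]$. At radius $\alpha\Lambda^{-7}$, (4) gives $\epsilon\le C\Lambda^{-7/4}\le\gamma/12$. Hence $\epsilon\|w\|_1\le N(w)/12$ for all $w$.

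Take $s_0=Y/\gamma$. Since $r_t=r_0-\sum_{j<t}\eta_jv_j$, the first inequality of (6) with $w=-r_t$ gives
$$u_t^2\le Y\|r_t\|_1+\tau_t\big(N(r_t)+\epsilon\|r_t\|_1\big)\le\tfrac{13}{12}s_tN(r_t).$$
By (7),
$$u_{t+1}^2\le u_t^2-\tfrac32\eta_tN(r_t)+Cn\eta_t^2\le(1-\eta_t/s_t)u_t^2+Cn\eta_t^2 .$$
Apply (14) with $\chi_t=C\eta_t$, and note that $s_0\hat R_0\le Y^3/\gamma\le C\Lambda^3$. ∎

### B.2 Dependence on the Width

*Proof of Theorem 5.2.* For (i), Theorem 5.1 applies, and $\sum_{s<t}\eta^2\le\tau_t/d$. Muon therefore stops with $\tau_t\le C\Lambda^3/\xi$, and the risk bound follows.

For (ii), $o(1)$ refers to $d\to\infty$ with $\xi$ fixed. With probability at least $1-C/d$, the following hold:

- the event $\mathcal E$ and the conclusion of Lemma A.5;
- $\hat R_0\le2$, by Chebyshev's inequality;
- the population and empirical means of $\mathrm{err}^2$ are at most $Cd^2/k=o(1)$, by Lemma A.6 and Markov's inequality.

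Choose $s_0=C\sqrt d\ge\|\Delta^\star\|$ and $T'=8s_0/\xi$. At radius $T'+1$, the condition $k\ge d^{10}$ gives $\epsilon\le C\xi^{-1/4}d^{-9/8}$, so $\epsilon T'^2=o(1)$.

**Step 1: Muon stops.** While $\tau_t\le T'+1$, (3) gives $r_t=\Phi(\Delta_t-\Delta^\star)+w_t$, where $\|w_t\|_2^2\le n\nu$ for some $\nu=o(1)$ independent of $t$. Hence
$$u_t^2\le s_tN(r_t)+u_t\|w_t\|_2,\qquad\text{and so}\qquad 2N(r_t)/n\ge(\hat R_t-\nu)/s_t .$$
Also $\|r_t\|_\infty\le\sqrt d+C\tau_t\le CT'$. By (7), the hypothesis of (14) holds with $\chi_t=\nu/s_0+C(\epsilon T'+\eta)$. At the first time with $\tau_t\ge T'$, we obtain $\hat R_t\le\xi/4+o(1)\le\xi$. Muon therefore stops with $\tau_t\le T'+1$.

**Step 2: the stopped iterate generalizes.** At the stopping time, let $V=\Delta_t-\Delta^\star$. Then $\|V\|_F^2\le Ck\|V\|^2\le Ckd/\xi^2$ and $\|\Phi V\|_2^2/n\le2\xi+2\nu$. Lemma A.5 gives
$$R(f_t)\le3\,\mathbb E_x\langle J_0(x),V\rangle^2+o(1)\le C\xi+\frac{Ckd\log k}{\xi^2n}\le C\xi .$$
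∎

### B.3 Two-Stage Training

*Proof of Corollary 5.3.* Apply Lemma A.7 from $\Delta_t$. The displacement $U$ satisfies $\|\Phi U\|_2\le u_t+n^{-3/2}$ and $\|U\|_F\le\|\Phi U\|_2/\gamma+n^{-2}$. By Lemma A.5,
$$\mathbb E_x\big(f_{\Delta_t+U}(x)-f_t(x)\big)^2\le C(\hat R_t+n^{-4})\,\Lambda^3\log k .$$
The standard deviation of $f_{\Delta_t+U}$ is at most that of $f_t$ plus the square root of this quantity. Proposition 4.2 and (5) complete the proof. ∎
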